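# Counting the Stimuli in Stimulus Sampling Theory for a Continuum of Responses

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper determines how many trials are needed to find the number of stimuli in Suppes's stimulus sampling theory for a continuum of responses [9]. Suppes states his axioms for $N$ stimuli but develops them almost entirely for $N=1$. One of his reasons is that, under constant stimulation, models with different $N$ could not then be told apart by experiment. I show that this difficulty has a definite size, and that whether a better reinforcement schedule can reduce it depends on one feature of the smearing distributions.

On each trial the subject samples a stimulus and responds according to its smearing distribution. The experimenter then reinforces a point, and with probability $\theta$ the distribution of the sampled stimulus moves to that point. I assume that the stimuli are equally likely to be sampled and share a known smearing density, which is bounded and lower semicontinuous. The parameter $\theta$ is unknown within a fixed closed subinterval of $(0,1)$. The experimenter is told that $N\le n$ and must name $N$ correctly with probability $3/4$. The results are as follows.

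(i) If every two smearing distributions overlap and every trial is reinforced, order $n^3$ trials are necessary and sufficient. The lower bound holds however the reinforcements depend on the responses, and noncontingent reinforcement attains it.

(ii) If some two smearing distributions are disjoint, order $n^2$ trials are necessary and sufficient. Here contingent reinforcement is a real help: noncontingent reinforcement with full support, begun at asymptote, still needs order $n^3$.

(iii) If reinforcement may be withheld, the number of trials lies between orders $n^2$ and $n^2\log^2 n$ in both cases.

These are orders of growth for large $n$, and I have not sought the best constants.

The corresponding model for finitely many responses is Estes's pattern model [3]. It is classical that its mean learning curve depends only on $\theta/N$, and that $N$ may be estimated from sequential statistics (Atkinson and Estes [2]). The estimate in Section 4 is of that kind. The device of freezing the state of conditioning by reinforcing the subject's own response, used in Section 5, is Yellott's noncontingent success schedule [10]. The nearest statistical problem is that of estimating the binomial index with unknown success probability (Hall [4], Schneider et al. [8]), where the observations are independent and there is no schedule to choose. Requadt and Li [7] treat noisy pooled observations of a fixed number of Markov components. I know of no earlier lower bound for separating $N$ stimuli from $N+1$.

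The main work is the lower bound in (i). We disguise $N$ stimuli as $N+1$ by adding a dummy, and show that evidence about which stimulus is the dummy is lost as fast as it is gathered. Bounding the second moment of a likelihood ratio averaged over a hidden index is a standard method [6]. Han and Niles-Weed [5] use overlap, and the sum of the quantities $\rho_g$ below, to bound divergences for a single random permutation. The loss of evidence resembles the averaging process of Aldous and Lanoue [1].

Section 2 gives the axioms and Section 3 the general comparison theorems. Sections 4 and 5 treat noncontingent and contingent reinforcement. One computation is left to the Appendix.

The circular disc described by Suppes illustrates the results. Suppose that the smearing density is positive exactly on an open arc of fixed length centered at the reinforced point, and that every trial is reinforced. If the arc is at most half the rim, counting takes order $n^2$ trials. If it is any longer, counting takes order $n^3$.

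## 2. Axioms.

Responses and reinforcements lie in $[0,1]$. For each $z\in[0,1]$ there is a smearing distribution $K(x;z)$ with density $k(x;z)$. We assume that $k\le B$, that $k$ is lower semicontinuous on the unit square, and that the smearing distributions are not all the same. Continuous densities and uniform densities on open arcs are included.

The *state* of a subject is a vector $(z_1,\dots,z_N)$. Initially its coordinates are independent with a fixed distribution $G$. We use the following case of the axioms of [9].

**Sampling Axiom.** *One stimulus is sampled on each trial, uniformly and independently of the past.*

**Response Axiom.** *Given the past and the sampled stimulus $i$, the response has density $k(x;z_i)$.*

**Conditioning Axiom.** *Conditioning is effective with probability $\theta$, independently of all that precedes it. If it is effective and $y$ is reinforced, the coordinate of the sampled stimulus becomes $y$. The state changes in no other way.*

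A *schedule* chooses each reinforcement from all the data so far, including the current response. Any randomization counts as part of the data. A schedule may also dismiss the subject for good and begin with a new one having the same $N$ and $\theta$. It is *complete* if it reinforces on every trial. The total number of trials is $T$.

Fix $0<\theta_0<\theta_1<1$. A schedule *counts up to $n$* if some estimate from its data equals $N$ with probability at least $3/4$ whenever $N\le n$ and $\theta\in[\theta_0,\theta_1]$. Let $T(n)$ be the least $T$ for which a complete schedule does so. We say that $k$ is *overlapping* if for every $z,z'$ there is an $x$ with $k(x;z)k(x;z')>0$.

Put $\lambda=\theta/N$, and write $P_{N,\lambda}$ for the distribution of the data. A schedule that counts up to a large $n$ must satisfy

$$\mathrm{TV}(P_{n-1,\lambda},P_{n,\lambda})\ge\tfrac12\qquad\text{for }\lambda=\theta_1/n,\tag{1}$$

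where TV is total variation distance. All our lower bounds for counting come from (1).

The positive constants $c,C$, and those implied by $O$, may depend on $k,\theta_0,\theta_1$ and on other objects declared fixed. They never depend on $N$, $n$, $T$ or $\theta$, and the bounds of Section 3 are uniform in the schedule. We write $|v|$ for Euclidean length and $\mathbf 1$ for the vector of ones. Products of vectors are taken by coordinates.

## 3. General Theorems.

Throughout this section $N$ is large, $M=N+1$, and both $N\lambda$ and $M\lambda$ lie in $[\theta_0,\theta_1]$.

A *patch* is a relatively open set $U\subset[0,1]$ together with an interval $I$ of positive length such that $\inf_{I\times U}k>0$. Fix patches $(U_j,I_j)$, $1\le j\le J$, and a number $\alpha>0$. Choose $\kappa>0$ so small that the functions $\varphi_j=\kappa 1_{I_j}/|I_j|$ satisfy

$$\sum_j 1_{U_j}(z)\varphi_j(x)\le k(x;z).$$

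For a state of $M$ stimuli let $S_j=\{i:z_i\in U_j\}$, and call patch $j$ *active* if $|S_j|\ge\alpha M$. Let $D(v;S)$ be the sum of squared deviations of the numbers $v_i$, $i\in S$, from their mean. The state is *connected* if

$$\sum_{j\text{ active}}D(v;S_j)\ge\alpha|v|^2\quad\text{whenever }\sum_i v_i=0.\tag{2}$$

We need the constants

$$C_0=\frac{B}{1-\theta_1},\qquad C_1=\frac{8}{1-\theta_1},\qquad R=\frac{2C_1}{\kappa\theta_0},\qquad r=\Big\lceil\frac{R+2}{\kappa\alpha\theta_0}\Big\rceil,$$

$$\varepsilon=\frac{\kappa\alpha\theta_0}{12C_1},\qquad C_2=rB+\max(C_0,B/\varepsilon).$$

The exact values of the last four matter only in the Appendix.

Divide each subject's trials into blocks of $r$. Write $k_i=k(\cdot\,;z_i)$ and $H=\sum_i k_i$ for the current state, and $H^0$ for $H$ at the beginning of the block. The active patches are determined at the beginning of the block and kept throughout it. So are

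$$\Lambda=\Big\{g:\int_{H^0\le C_2}k_g>\varepsilon\Big\},\qquad a_g=1+R\,1_\Lambda(g).$$

Thus $\Lambda$ consists of stimuli that often give responses which few others can give. Summing the defining inequality shows that $|\Lambda|\le C_2/\varepsilon$. Since at most $r$ coordinates change in a block,

$$|H-H^0|\le rB,\qquad H\ge cN\text{ on }I_j\text{ for every active }j.\tag{3}$$

Split each density as $k_i=\sum_{j\ge0}k_{ij}$. Here $k_{ij}=1_{U_j}(z_i)\varphi_j$ for active $j$, $k_{ij}=0$ for inactive $j\ge1$, and $k_{i0}$ is the remainder. The *outcome* of a trial is $(x,\emptyset)$ if the response is $x$ and conditioning is not effective. It is $(x,i,j)$ if stimulus $i$ is effectively conditioned and its response came from the part $k_{ij}$. We call $j$ the *mark*. Effectiveness is independent of the reinforcement, so the outcome may be drawn first and the reinforcement afterwards. For $M$ stimuli the outcome has density

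$$p(x,\emptyset)=(1/M-\lambda)H(x),\qquad p(x,i,j)=\lambda k_{ij}(x).$$

Expectations in this section and the Appendix refer to this process.

We next define a process on the same states in which stimulus $g$ is a dummy. Put

$$b_g=(a_g-1)\sum_{j\ge1}k_{gj}-k_{g0}1_{\{H\le C_0\}},$$

and let

$$\begin{aligned}
q_g(x,i,j)&=p(x,i,j)&&(i\ne g),\\
q_g(x,g,j)&=a_g\,p(x,g,j)&&(j\ge1),\\
q_g(x,g,0)&=1_{\{H(x)>C_0\}}\,p(x,g,0),\\
q_g(x,\emptyset)&=(1/N-\lambda)(H-k_g)(x)-\lambda(k_g+b_g)(x).
\end{aligned}$$

The last expression is nonnegative. On an active $I_j$ this follows from (3). Elsewhere $k_g+b_g=k_g1_{\{H>C_0\}}$, and $H>C_0$ implies $(1-N\lambda)H\ge k_g$, which is what is required.

Under $q_g$, each $i\ne g$ is conditioned, with response $x$, with density $\lambda k_i(x)$. Since $\sum_jq_g(x,g,j)=\lambda(k_g+b_g)(x)$, the density of response $x$ with no such $i$ conditioned is $(1/N-\lambda)\sum_{i\ne g}k_i(x)$. Hence the stimuli other than $g$ obey the axioms for $N$ stimuli exactly, and the data have distribution $P_{N,\lambda}$.

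The density $q_g$ vanishes where $p$ does. Let $\Delta_g=q_g/p-1$, which has conditional mean zero given the past. Put

$$\rho_g=\int\frac{k_g^2}{H},\qquad \tau_g=\rho_g+\int_{H\le C_0}k_g\le 2,$$

with $0/0=0$, and let $\nu_g$ be the number of active $j$ with $z_g\in U_j$.

**Theorem 1.** (One-Trial Theorem) *On every trial, conditionally on the past,*

$$E\Delta_g^2\le\frac{C_1\tau_g}{N}+1_\Lambda(g)\big[\lambda\kappa R^2\nu_g+O(N^{-2})\big],\tag{4}$$

$$E|\Delta|^2=O(1/N),\qquad E\Big(\sum_g\Delta_g\Big)^2=O(1/N).\tag{5}$$

*Proof:* Subtraction gives

$$q_g(x,\emptyset)-p(x,\emptyset)=\frac1N\Big(\frac HM-k_g\Big)-\lambda b_g.\tag{6}$$

We have $\int(H/M-k_g)^2/H=\rho_g-1/M$. By (3) the two terms of $b_g$ have disjoint supports, and $\int b_g^2/H\le\rho_g+1_\Lambda(g)O(1/N)$. Also $1/M-\lambda\ge(1-\theta_1)/(2N)$. The outcomes $(x,\emptyset)$ therefore contribute at most $C_1\rho_g/N+1_\Lambda(g)O(N^{-2})$ to $E\Delta_g^2$. The other outcomes contribute

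$$\lambda\int_{H\le C_0}k_{g0}+1_\Lambda(g)\lambda\kappa R^2\nu_g.$$

This proves (4). Since $\sum_g\tau_g\le B+C_0$ and $|\Lambda|$ is bounded, the first part of (5) follows.

On an outcome $(x,i,j)$ only $\Delta_i$ can be nonzero, so these outcomes contribute at most $E|\Delta|^2$ to the second part. On $(x,\emptyset)$ the first term of (6) sums to zero over $g$, leaving a contribution $O(1/N)\int(\sum_gb_g)^2/H$. This integral is bounded. Indeed $|\sum_g b_g|\le H$ where $H\le C_0$, while elsewhere $|\sum_g b_g|\le RB|\Lambda|$. Q.E.D.

**Theorem 2.** (Square Bound) *For every schedule, complete or not,*

$$\mathrm{TV}(P_{N,\lambda},P_{N+1,\lambda})\le C\sqrt{T/N^2}.$$

*Proof:* Use the empty family of patches, with $\alpha=\kappa=1$, and keep the same dummy label $g$ throughout. On an unreinforced trial the outcome is drawn as usual but leaves the state unchanged. The likelihood ratio of the whole history is the martingale $Z_t=\prod_{s\le t}(1+\Delta_{g,s})$. Let $\sigma$ be the first time that it exceeds 2. Then

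$$\mathrm{TV}\le E(1-Z_T)_+\le E|Z_{\sigma\wedge T}-1|\le2\Big(\sum_{t\le T}E\Delta_{g,t}^2\Big)^{1/2}.$$

By (5), the last sum is $O(T/N^2)$ for some $g$. Q.E.D.

To gain another factor of $N$ we choose the dummy at random and conceal part of the history. For the rest of this section the schedule is complete.

Call a block *regular* if no label occurs in two of its outcomes and $H^0(x_t)\ge\sqrt N$ for each of its responses. The *record* of a block consists of its outcomes and reinforcements, with one omission. In a regular block, let $A_j$ be the set of labels occurring with mark $j\ge1$. The record gives $A_j$ and the trials with mark $j$, but does not say which label belongs to which trial.

After a regular block we relabel within each $A_j$, so that labels increase with the time of conditioning. Let $\pi$ be this permutation, acting on a vector by carrying each coordinate along with its stimulus. After an irregular block $\pi$ is the identity. Relabeling does not affect the distribution of the data in either process. Because every trial is reinforced, the old state and the record determine the new state.

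For a single block, conditionally on its past, define

$$Z_g=\prod_{t=1}^r(1+\Delta_{g,t}),\qquad \Gamma v=E[\pi(vZ)\mid\text{record of the block}].$$

The random linear map $\Gamma$ updates the evidence about which stimulus is the dummy.

**Theorem 3.** (Contraction Theorem) *There is $c_0>0$ such that, if a block begins in a connected state and $\sum_g v_g=0$, then*

$$E|\Gamma v|^2\le(1-2c_0/N)|v|^2.$$

The proof is given in the Appendix.

**Theorem 4.** (Cube Bound) *For a complete schedule, let $\delta$ be the probability, with $N+1$ stimuli, that some trial begins in a state which is not connected. Then*

$$\mathrm{TV}(P_{N,\lambda},P_{N+1,\lambda})\le C\sqrt{T/N^3}+\delta.$$

*Proof:* We first collect some estimates for one block. Let $Z^t$ be the vector of products over its first $t$ trials. This is a martingale, and its increment $Z^{t-1}\Delta$ satisfies

$$|Z^{t-1}\Delta|^2\le2|\Delta|^2(1+|Z^{t-1}-\mathbf 1|^2),$$

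$$\sum_g Z_g^{t-1}\Delta_g=\sum_g\Delta_g+\langle Z^{t-1}-\mathbf 1,\Delta\rangle.$$

Applying (5) $r$ times, we obtain

$$E|Z-\mathbf 1|^2=O(1/N),\qquad E\Big(\sum_g(Z_g-1)\Big)^2=O(1/N).\tag{7}$$

A given label is moved with probability at most $r\lambda$, so $E|\pi^{\pm1}v-v|^2=O(|v|^2/N)$. By Jensen's inequality,

$$E|\Gamma\mathbf 1-\mathbf 1|^2=O(1/N),\qquad E|\Gamma v-v|^2=O(|v|^2/N).\tag{8}$$

Since $EZ=\mathbf 1$, the Cauchy–Schwarz inequality now gives

$$E\langle\Gamma v,\Gamma\mathbf 1-\mathbf 1\rangle=E\langle\Gamma v-v,\Gamma\mathbf 1-\mathbf 1\rangle+E\langle\pi^{-1}v-v,Z-\mathbf 1\rangle=O(|v|/N).\tag{9}$$

We turn to the whole experiment. Fill out each subject's last block with extra reinforced trials, which the schedule ignores. There are at most $T$ blocks. Stop as soon as a block would begin in a state that is not connected. Include each subject's initial state in the record, so that stopping is determined by the record.

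Let $P$ be the process with $M$ stimuli. Let $Q$ be the process in which each subject receives a uniformly chosen dummy. At the beginning of a block, let $\ell_g$ be the density of

$$Q(\text{record so far}\in\cdot\,,\ \text{the dummy now has label }g)$$

with respect to the distribution of the record under $P$. A block changes $\ell$ to $\ell'=\Gamma\ell$. The likelihood ratio of the record is $L=\sum_g\ell_g$. Write $\ell=(L/M)\mathbf 1+v$, and similarly for $\ell'$.

The increment $L'-L$ is the conditional expectation, given the record of the block, of

$$\frac LM\sum_g(Z_g-1)+\langle v,Z-\mathbf 1\rangle.$$

It has mean zero. So by (7), for a constant $C_3$,

$$EL'^2\le L^2+C_3(L^2/N^3+|v|^2/N).\tag{10}$$

Subtracting the mean of a vector minimizes its length, whence

$$|v'|\le|\Gamma v+(L/M)(\Gamma\mathbf 1-\mathbf 1)|.$$

Theorem 3, (8) and (9) give

$$E|v'|^2\le\Big(1-\frac{2c_0}N\Big)|v|^2+O\Big(\frac{L|v|}{N^2}+\frac{L^2}{N^3}\Big)\le\Big(1-\frac{c_0}N\Big)|v|^2+O\Big(\frac{L^2}{N^3}\Big).\tag{11}$$

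By (10) and (11), a block multiplies the expectation of $L^2+(C_3/c_0)|v|^2$ by at most $1+C/N^3$. A new subject leaves $L$ unchanged and resets $v$ to zero. Initially $L=1$ and $v=0$, so at the end $EL^2\le\exp(CT/N^3)$.

We may suppose that $T\le N^3$. The two distributions of the stopped record are then within $\frac12(EL^2-1)^{1/2}\le C\sqrt{T/N^3}$ in total variation. For any event $\mathcal E$ concerning the data, it follows that

$$P(\mathcal E)\le P(\mathcal E,\text{ no stop})+\delta\le Q(\mathcal E)+C\sqrt{T/N^3}+\delta.$$

Q.E.D.

## 4. Noncontingent Reinforcement.

In this section the reinforcements are drawn from a fixed distribution $F$, independently of all that precedes them, and each subject has a preassigned number of trials. If $G=F$, the coordinates of the state are independent with distribution $F$ on every trial. The experiment then begins at asymptote.

**Theorem 5.** *Let $F$ have support $[0,1]$ and let $G=F$. Whether or not $k$ is overlapping, noncontingent reinforcement needs at least $cn^3$ trials to count up to a large $n$.*

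*Proof:* By lower semicontinuity each $z$ lies in a patch whose set $U$ is an interval. Choose finitely many of these which cover $[0,1]$, ordered so that $U_j\cap U_{j+1}\neq\emptyset$. Each intersection has positive probability under $F$. Thus, except with probability $O(e^{-cN})$, each contains at least $cM$ coordinates of the state on a given trial.

In that case let $\bar v_j$ be the mean of $v$ on $S_j$, and let $D_j=D(v;S_j)$. Sum the inequality

$$(\bar v_j-\bar v_{j+1})^2\le2(v_i-\bar v_j)^2+2(v_i-\bar v_{j+1})^2$$

over $i\in S_j\cap S_{j+1}$. This gives $M(\bar v_j-\bar v_{j+1})^2\le C(D_j+D_{j+1})$. If $\sum_i v_i=0$, then

$$|v|^2\le\sum_i(v_i-\bar v_1)^2\le2\sum_jD_j+2M\max_j(\bar v_j-\bar v_1)^2\le C\sum_jD_j.$$

For a small fixed $\alpha$ all the patches are active and (2) holds. Theorem 4 applies with $\delta=O(Te^{-cN})$, and (1) completes the proof. Q.E.D.

The order $n^3$ can be attained even if, as in Suppes's estimate of $\theta$, we note only on which side of a point each response falls. Suppose that $K(x_0;z)$ has mean $e$ and variance $\sigma^2>0$ under $F$.

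Such an $x_0$ exists whenever $F$ has support $[0,1]$. Otherwise the smearing densities would agree almost everywhere for a dense set of $z$. By lower semicontinuity every other smearing density would be at most this common density, and hence equal to it almost everywhere.

Put $\psi(z)=(K(x_0;z)-e)/\sigma$ and $\beta=1-1/n$. Define

$$\xi_t=(1_{\{x_t\le x_0\}}-e)/\sigma,\qquad \eta_t=\psi(y_t),$$

$$V_{t+1}=\beta V_t+\eta_t,\qquad W_{t+1}=\beta W_t+\xi_t+\eta_t,\qquad V_1=W_1=0.$$

With a bar denoting the average over $t=1,\dots,T$, our estimate is

$$\hat N=n\,\frac{1-\beta\,\overline{\xi V}}{\overline{\xi W}},\tag{12}$$

truncated to $[1,n]$ and set equal to 1 if the denominator vanishes.

**Theorem 6.** *Let $\sigma>0$, $N\le n\le T$ and $\theta\in[\theta_0,\theta_1]$. Run one subject from any initial state, discard $\lceil(n/\theta_0)\log 8n\rceil$ trials, and compute (12) from the next $T$. With probability at least $3/4$,*

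$$|\hat N-N|\le Cn^{3/2}/\sqrt T.$$

*Proof:* Couple the subject with one who begins at asymptote, using the same sampling, conditioning and reinforcements. The states agree once every stimulus has been conditioned. This happens during the discarded trials with probability at least $7/8$. It therefore suffices to prove the bound with probability $7/8$ at asymptote.

Let $m_t$ and $s_t$ be the averages of $\psi(z_i)$ and $\psi(z_i)^2$ over the stimuli on trial $t$. Let $E_t$ be expectation given everything before that trial, so that $E_t\xi_t=m_t$. The increment $d_t=m_{t+1}-m_t$ is $O(1/N)$, and the axioms give

$$E_td_t=-\lambda m_t,\quad E_td_t^2=\lambda(1+s_t)/N,\quad E_t(d_t\eta_t)=\lambda,\quad E_t(d_t\xi_t)=-\lambda s_t.$$

With $\mu=1-\beta(1-\lambda)$, we have the recursions

$$\begin{aligned}
E_t(s_{t+1}-1)&=(1-\lambda)(s_t-1),\\
E_tm_{t+1}^2&=(1-2\lambda)m_t^2+\lambda(1+s_t)/N,\\
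E_t(m_{t+1}V_{t+1})&=(1-\mu)m_tV_t+\lambda,\\
E_t(m_{t+1}W_{t+1})&=(1-\mu)m_tW_t+m_t^2+\lambda(1-s_t).
\end{aligned}\tag{13}$$

By Azuma's inequality, a sum of martingale differences bounded by constants $c_i$ has $L^4$ norm $O((\sum c_i^2)^{1/2})$. Thus $m_t$ and $s_t-1$ have $L^4$ norm $O(N^{-1/2})$, and $V_t$ has $L^4$ norm $O(\sqrt n)$.

The last bound also holds for $W_t$. Only its part $\sum_{i<t}\beta^{t-1-i}m_i$ needs attention. Expand this in terms of $m_1$ and the differences $d_i+\lambda m_i=O(1/N)$. The coefficient of $m_1$ is at most $1/\lambda$. The other coefficients form a convolution of the sequences $\beta^i$ and $(1-\lambda)^i$, and so have Euclidean length at most $\sqrt n/\lambda$. The bound follows.

Whenever $E_tY_{t+1}=(1-\omega)Y_t+f_t$, summation gives

$$\|\omega\bar Y-\bar f\|_2\le\frac{2\max_t\|Y_t\|_2}{T}+\frac{\max_t\|Y_{t+1}-E_tY_{t+1}\|_2}{\sqrt T}.$$

For $Y=s-1$ the two maxima are $O(N^{-1/2})$ and $O(N^{-1})$. For $Y=m^2$ they are $O(N^{-1})$ and $O(N^{-3/2})$. For $Y=mV$ or $mW$ they are $O(\sqrt{n/N})$ and $O(\sqrt n/N)$. Since $\lambda\le\mu\le2/N$, the four lines of (13) yield in turn, with errors in $L^2$,

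$$\bar s=1+O(T^{-1/2}),\qquad \overline{m^2}=\frac1N+O((NT)^{-1/2}),$$

$$\overline{mV}=\frac\lambda\mu+O(\sqrt{n/T}),\qquad \overline{mW}=\frac1{N\mu}+O(\sqrt{n/T}).$$

Replacing $m$ by $\xi$ in the last two averages adds martingale errors of the same order.

Substitution of $\lambda/\mu$ and $1/(N\mu)$ in (12) gives exactly $N$, and $1/(N\mu)\ge1/2$. So if both averages are in error by at most $\zeta\le1/4$, then $|\hat N-N|\le8n\zeta$. For $\zeta>1/4$ this holds by truncation. Chebyshev's inequality finishes the proof. Q.E.D.

**Corollary.** *For every $k$ as in Section 2, $T(n)=O(n^3)$.*

For we may take $T$ to be a large multiple of $n^3$ and round $\hat N$.

## 5. Contingent Reinforcement.

We now allow arbitrary schedules. If the smearing distributions overlap, no complete schedule improves on Theorem 6 by more than a constant factor.

**Theorem 7.** (Overlap Theorem) *If $k$ is overlapping, then for large $n$,*

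$$cn^3\le T(n)\le Cn^3.$$

*More precisely, let a complete schedule have $T\le cn^3$ trials. For any estimate there are $N\le n$ and $\theta\in[\theta_0,\theta_1]$ for which its error is at least $c\min(n,n^{3/2}/\sqrt T)$ with probability at least $1/3$.*

*Proof:* By overlap and lower semicontinuity, any two points lie in the set $U$ of a common patch. The sets $U\times U$ cover the unit square, so finitely many patches, say $J$, suffice. Put $\alpha=1/(4J)$. We show that every state is connected.

Let $\sum_i v_i=0$. The sum of $(v_i-v_{i'})^2$ over all ordered pairs is $2M|v|^2$. For each $i$, the stimuli sharing no active patch with $i$ lie in inactive patches, so there are at most $M/4$ of them. Since $(v_i-v_{i'})^2\le2v_i^2+2v_{i'}^2$, these pairs contribute at most $M|v|^2$. Now

$$D(v;S)=\frac1{2|S|}\sum_{i,i'\in S}(v_i-v_{i'})^2,$$

so the left side of (2) is at least $|v|^2/2$. Hence Theorem 4 holds with $\delta=0$.

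Take $\lambda=\theta_1/n$. For integers $1\le h\le(1-\theta_0/\theta_1)n$, the triangle inequality gives

$$\mathrm{TV}(P_{n-h,\lambda},P_{n,\lambda})\le Ch\sqrt{T/n^3}.$$

Choose the largest such $h$ for which the right side is at most $1/3$. It exists when $T\le cn^3$, and it has order $\min(n,n^{3/2}/\sqrt T)$. Under one of the two models any estimate errs by at least $h/2$ with probability at least $1/3$. In particular the schedule cannot count up to $n$. The upper bound is the Corollary. Q.E.D.

Without overlap the experimenter can hold the state still and measure it.

**Theorem 8.** *If $k$ is not overlapping, then for large $n$,*

$$cn^2\le T(n)\le Cn^2.$$

*Proof:* The lower bound follows from Theorem 2 and (1). For the upper bound take $z_-,z_+$ with $k(x;z_-)k(x;z_+)=0$ for all $x$. Reinforcing $z_-$ for $O(n\log n)$ trials brings every stimulus to $z_-$ with probability at least $19/20$. Suppose this has happened, and let $u$ denote the number of stimuli at $z_+$ at any later time.

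To *push* is to reinforce $z_+$. To *hold* is to reinforce whichever of the two points produced the response. Holding leaves the state unchanged and gives independent Bernoulli observations with mean $u/N$. Call their average $\hat p$ *accurate* if $|N\hat p-u|\le1/8$.

Let $A$ be a large integer. Push once, hold for $An$ trials, and repeat until a response from $z_+$ is seen. Except with probability $e^{-A}$, this ends with $u=1$. Obtain $\hat p$ from a further hold of $\lceil An^{3/2}\rceil$ trials. Thereafter, knowing $u$ and $\hat p$, proceed as follows.

(a) If $\hat p\ge1/2$, announce the integer nearest to $u/\hat p$.

(b) Otherwise push $u$ times, so that the new number $u'$ lies in $[u,2u]$. Obtain $\hat p'$ from a hold of $\lceil An^{3/2}\sqrt u\rceil$ trials. Compute $u'$ as the integer nearest to $u\hat p'/\hat p$, and continue with $u'$ and $\hat p'$.

If the averages are accurate, the error before rounding is at most $1/4$ in (a), and at most $(3u/8)/(7u/8)=3/7$ in (b). Both roundings are then correct.

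Follow the procedure until it ends or first fails. Step (b) is entered only when $u/N<5/8$, and then

$$E(u'-u)=(N-u)\big(1-(1-\lambda)^u\big)\ge3\theta_0u/16.\tag{14}$$

Since $\sqrt{u'}-\sqrt u\ge(u'-u)/(3\sqrt u)$, the expected increase of $\sqrt u$ is at least $\theta_0\sqrt u/16$. But $\sqrt u$ never exceeds $\sqrt n$. The sum of $\sqrt u$ over all executions of (b) therefore has expectation at most $16\sqrt n/\theta_0$.

By Chebyshev's inequality, each average is inaccurate with probability at most $128\sqrt{u/n}/A$. Hence the probability of any inaccurate average is $O(1/A)$, and the expected number of trials is $O(An^2)$. Choose $A$ large and cut the experiment off at a large multiple of $An^2$. By Markov's inequality the total probability of failure is below $1/4$. Q.E.D.

Suppes's Axiom C3 permits trials without reinforcement. They provide another way to hold the state, so completeness cannot be dropped from Theorem 7.

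**Theorem 9.** *If reinforcement may be withheld, then for every $k$ as in Section 2 and large $n$, the least number of trials that counts up to $n$ lies between $cn^2$ and $Cn^2\log^2n$.*

*Proof:* The lower bound is again Theorem 2. Choose $z_-,z_+$ with different smearing distributions. Some bounded function of the response has mean 0 under $z_-$ and mean 1 under $z_+$, and we let $\hat p$ be its average.

Use the preceding procedure, with every hold consisting of $\lceil An^2\log n\rceil$ unreinforced trials. For large $A$, Hoeffding's inequality gives $|\hat p-u/N|\le1/(8n)$ except with probability $1/n$. The first change from $u=0$ to $u=1$ is recognized by $\hat p>1/(2n)$. By (14), step (b) increases $\log u$ by at least $3\theta_0/32$ in expectation. So the expected number of holds, up to the end or the first failure, is $O(\log n)$. The probability of an inaccurate average is $O(\log n/n)$, and we cut off as before. Q.E.D.

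I have not determined the correct power of the logarithm in Theorem 9.

## APPENDIX

We prove Theorem 3. Within a block the likelihood ratios tend to lengthen $v$, while the omission from the record shortens it by averaging. We estimate the two effects in turn. The sets $S_j$ and the numbers $\nu_g$ now refer to the beginning of the block. Every $\nu_g$ is at least 1, since otherwise (2) would fail for the centered indicator vector of $g$.

*The growth.* We have

$$EZ_g^2=1+\sum_{t=1}^rE\big[(Z_g^{t-1})^2\Delta_{g,t}^2\big].$$

Stimulus $g$ is conditioned before trial $t$ with probability $O(1/N)$. By (7), the expectation of $(Z_g^{t-1})^2$ on that event is $O(1/N)$. By (5), the event therefore contributes $O(N^{-2})$ to the sum.

Off that event we use (4), together with $E(Z_g^{t-1})^2=1+O(1/N)$. If $g\notin\Lambda$, then (3) and the choice of $C_2$ give

$$\int_{H\le C_0}k_g\le\varepsilon,\qquad \rho_g\le\varepsilon+\frac B{C_2-rB}\le2\varepsilon.$$

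Thus $C_1\tau_g/N\le\lambda\kappa\alpha/4$. If $g\in\Lambda$, then $C_1\tau_g/N\le2C_1/N\le\lambda\kappa R\nu_g$. Consequently

$$E|vZ|^2\le|v|^2+r\lambda\kappa\Big[\frac\alpha4|v|^2+(R+R^2)\sum_{g\in\Lambda}\nu_gv_g^2\Big]+O(N^{-2})|v|^2.\tag{15}$$

*The averaging.* Fix the record of a regular block, and compare the assignments of labels compatible with it. A trial with mark $j\ge1$ contributes the factor $\lambda\varphi_j(x_t)$ to the density, whichever label of $A_j$ is assigned to it. The factors for mark 0 and for the schedule are also unchanged. A trial with outcome $(x_t,\emptyset)$ contributes $(1/M-\lambda)H(x_t)$, and by (3) and regularity,

$$H(x_t)=H^0(x_t)\big(1+O(N^{-1/2})\big).\tag{16}$$

So the assignments are equally likely up to a factor $1+O(N^{-1/2})$.

By (6), $\Delta_g=O(N^{-1/2})$ on each outcome $(x_t,\emptyset)$ of a regular block. For $g\in A_j$ it follows that $Z_g=a_g(1+O(N^{-1/2}))$. Put $w_g=a_gv_g$. Each coordinate of $\Gamma v$ in $A_j$ is then the mean of $w$ on $A_j$, with error $O(N^{-1/2})(\sum_{g\in A_j}v_g^2)^{1/2}$. Hence

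$$\sum_{g\in A_j}(\Gamma v)_g^2=\sum_{g\in A_j}E[v_g^2Z_g^2\mid\text{record}]-D(w;A_j)+O(N^{-1/2})\sum_{g\in A_j}v_g^2.$$

For all other coordinates, and for irregular blocks, we use Jensen's inequality. A given label lies in some $A_j$ with probability at most $r\lambda$. Therefore

$$E|\Gamma v|^2\le E|vZ|^2-\sum_{j\text{ active}}E[D(w;A_j);\text{ regular}]+O(N^{-3/2})|v|^2.\tag{17}$$

*The size of the loss.* Compare the block with one whose $r$ outcomes are drawn independently from the density $p$ of the initial state. By (16), the two densities agree on regular blocks up to a factor $1+O(N^{-1/2})$.

In the independent block, the number $m$ of trials with an active mark $j$ has mean $r\lambda\kappa|S_j|$. Their labels are independent and uniform on $S_j$. The sum of squared deviations of $w$ over this list of labels thus has expectation

$$\frac{E(m-1)_+}{|S_j|}\,D(w;S_j)\ge\Big(r\lambda\kappa-\frac1{|S_j|}\Big)D(w;S_j)\ge\frac{R+1}{R+2}\,r\lambda\kappa\,D(w;S_j).$$

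The last step uses $|S_j|\ge\alpha M$, $M\lambda\ge\theta_0$ and the choice of $r$.

We must remove the irregular blocks from this expectation. Given one outcome with mark $j$, the independent block is irregular with probability $O(N^{-1/2})$. For that outcome has $H^0(x)\ge cN$, a repeated label has probability $O(1/N)$, and each other response has $H^0(x)<\sqrt N$ with probability at most $\sqrt N/M$. The sum of squared deviations is at most the sum of $w_g^2$ over the list. Irregular blocks therefore contribute $O(N^{-3/2})|v|^2$, and

$$E[D(w;A_j);\text{ regular}]\ge\frac{R+1}{R+2}\,r\lambda\kappa\,D(w;S_j)-O(N^{-3/2})|v|^2.\tag{18}$$

Finally, $w$ differs from $v$ only on the set $\Lambda$, whose size is bounded. Their sums over $S_j$ differ by $O(|v|)$, and each sum is $O(\sqrt N|v|)$. Since $|S_j|\ge\alpha M$,

$$D(w;S_j)=D(v;S_j)+R(R+2)\sum_{g\in\Lambda\cap S_j}v_g^2+O(N^{-1/2})|v|^2.$$

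Sum (18) over the active patches and apply (2). The quantity subtracted in (17) is at least

$$r\lambda\kappa\Big[\frac\alpha2|v|^2+(R+R^2)\sum_{g\in\Lambda}\nu_gv_g^2\Big]-O(N^{-3/2})|v|^2.$$

The terms involving $\Lambda$ cancel those in (15). This is why a dummy in $\Lambda$ was given the extra rate of conditioning $R$. What remains is

$$E|\Gamma v|^2\le\Big(1-\frac{r\lambda\kappa\alpha}4+O(N^{-3/2})\Big)|v|^2.$$

Since $\lambda\ge\theta_0/N$, Theorem 3 follows for large $N$. Q.E.D.
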